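# A SHORT PROOF OF THE EQUIVALENT COST FUNCTIONAL THEOREM FOR STOCHASTIC LINEAR QUADRATIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic linear quadratic control problems on a finite horizon, with a Brownian filtration, bounded random coefficients and possibly indefinite weights. Yu (2013) studied a family of equivalent cost functionals, indexed by bounded symmetric matrix Itô processes with bounded drift and diffusion. He proved that if one member satisfies the standard positivity assumption, then every member has a uniquely solvable Hamiltonian system, whose solution gives the unique optimal pair. We give a short proof of this theorem in full generality. In suitable coordinates the Hamiltonian system is one triangular identity, which the Riesz representation theorem solves. The proof needs no maximum principle, and no solvability theorem for forward-backward equations or for backward equations whose driver contains the unknowns.

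**Mathematics Subject Classification.** 93E20, 49N10, 60H10.

**Keywords and phrases.** Stochastic LQ problem, equivalent cost functional, stochastic Hamiltonian system, Riesz representation.

## 1. Introduction

This paper deals with the minimization of a quadratic cost along a linear controlled stochastic differential equation (SDE), known as the stochastic LQ problem. Its first order conditions form the *stochastic Hamiltonian system*, in which the state equation is coupled with a backward SDE (BSDE) and an algebraic equation.

For random coefficients and a positive definite control weight, the problem goes back to Bismut [4]. Chen, Li and Zhou [5] showed that an indefinite control weight can also give a well-posed problem. Yu [17] treated this situation by adding to the cost the Itô expansion of $\langle P(\cdot)x(\cdot),x(\cdot)\rangle$, which changes the weights but shifts the cost only by a constant. His main result ([17], Thm. 4.8) assumes bounded data and one process $P$ for which the new weights satisfy the standard positivity assumption. It concludes that the Hamiltonian systems and the LQ problems of the whole family are uniquely solvable. The idea has been developed further in [8, 9, 10].

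Two routes lead to this result. The one in [17] combines the stochastic maximum principle, the Peng–Wu theorem [13] on monotone forward-backward SDEs (FBSDEs), a convexity argument, and a transformation between Hamiltonian systems. The Hilbert space route of Chen and Yong [6], Sun, Li and Yong [14], and Sun, Xiong and Yong [15] is the simplest that we know; see also Du [7]. There one proves uniform convexity in the control, minimizes, solves the adjoint equation by the theory of linear BSDEs, and obtains the algebraic equation by duality.

We shorten the second route. We describe an arbitrary pair (Itô process, control) by three free coordinates: the deviation $v$ of the control from a fixed feedback, and the errors $a,b$ in the drift and diffusion of the state equation. The Hamiltonian system then reads

$$\text{derivative of the cost in the coordinates }(v,a,b)\;=\;(0,\bar y,\bar z).$$

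This has three advantages. First, the last two components *define* the adjoint pair, so it does not have to be obtained from a BSDE existence theorem. Second, the first component is a coercive equation in $v$, by one completion of the square. Third, the identity is equivalent to the system, so existence, uniqueness and optimality all follow from it.

The ingredients have precedents. Obtaining adjoint processes from the Riesz theorem is an idea found in Bensoussan [2] and Yong and Zhou [16], pp. 353–354, and it underlies the transposition solutions of Lü and Zhang [11]. Their interpretation as multipliers of the state equation is due to Bismut [3] and was developed by Backhoff and Silva [1]. The feedback change of control appears in [14], Lemma 2.5. What we contribute is the use of a single change of coordinates for both the minimization and the adjoint pair, and the resulting short proof.

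Section 2 fixes the setting. Section 3 solves the Hamiltonian system under a coercivity condition. Section 4 deduces Yu's theorem and compares the proofs, and Section 5 concludes.

## 2. Notations and problem formulation

Fix $T>0$ and a complete probability space carrying a one-dimensional Brownian motion $W$, with augmented natural filtration $\mathbb F=\{\mathcal F_t\}$. Processes are progressively measurable and are identified when they agree $\mathrm dt\otimes\mathrm d\mathbb P$-a.e. The superscript $\tau$ denotes transposition, and $\mathcal S^n$ is the space of symmetric $n\times n$ matrices. We write $L^2_k=L^2_{\mathbb F}(0,T;\mathbb R^k)$ for the Hilbert space with

$$\langle\!\langle f,g\rangle\!\rangle=\mathbb E\int_0^T\langle f,g\rangle\,\mathrm dt,\qquad \|f\|^2=\langle\!\langle f,f\rangle\!\rangle .$$

Let $\mathcal I$ be the space of Itô processes

$$\xi(t)=\xi(0)+\int_0^t\alpha\,\mathrm ds+\int_0^t\beta\,\mathrm dW,\qquad \xi(0)\in\mathbb R^n,\quad \alpha,\beta\in L^2_n,$$

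and let $\mathcal I_0$ be the subspace where $\xi(0)=0$. The process $\xi$ determines its drift $\alpha$ and diffusion $\beta$, and we reserve these letters for them.

Given $x_0\in\mathbb R^n$ and a control $u\in\mathcal U_{ad}:=L^2_m$, the state solves

$$\mathrm dx=(Ax+Bu)\,\mathrm dt+(Cx+Du)\,\mathrm dW,\qquad x(0)=x_0. \tag{2.1}$$

Here $A,C$ are bounded $n\times n$ matrix processes and $B,D$ are bounded $n\times m$ matrix processes. We call $(x,u)$ an *admissible pair*. We write $\mathcal V$ for the linear space of pairs in $\mathcal I_0\times\mathcal U_{ad}$ that solve the same equation from the initial state $0$.

The weights are bounded processes $R,S,N$ with values in $\mathcal S^n,\mathbb R^{n\times m},\mathcal S^m$, and a bounded $\mathcal F_T$-measurable $\mathcal S^n$-valued variable $Q$. For $w=(\xi,u)$ and $w'=(\xi',u')$ in $\mathcal I\times\mathcal U_{ad}$, define the symmetric bilinear form

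$$q(w,w')=\langle\!\langle R\xi+Su,\xi'\rangle\!\rangle+\langle\!\langle S^\tau\xi+Nu,u'\rangle\!\rangle+\mathbb E\langle Q\xi(T),\xi'(T)\rangle .$$

*LQ Problem $(J)$* is to minimize $J(u)=\frac12q(w,w)$ over the admissible pairs $w=(x,u)$. Its Hamiltonian system is

$$\begin{cases}
0=S^\tau\bar x+N\bar u+B^\tau\bar y+D^\tau\bar z,\\
\mathrm d\bar x=(A\bar x+B\bar u)\,\mathrm dt+(C\bar x+D\bar u)\,\mathrm dW,\\
-\mathrm d\bar y=(R\bar x+S\bar u+A^\tau\bar y+C^\tau\bar z)\,\mathrm dt-\bar z\,\mathrm dW,\\
\bar x(0)=x_0,\qquad \bar y(T)=Q\bar x(T).
\end{cases}\tag{2.2}$$

Solutions are sought in $L^2_n\times\mathcal U_{ad}\times L^2_n\times L^2_n$. As usual, the equations refer to continuous versions of $\bar x$ and $\bar y$, which then lie in $\mathcal I$.

Besides the Riesz theorem, we use only Itô's formula and the following textbook facts (see [16], Chap. 1).

**(F1) Linear SDEs.** For bounded $\tilde A,\tilde C$ and $\varphi,\psi\in L^2_n$, the equation $\mathrm d\xi=(\tilde A\xi+\varphi)\mathrm dt+(\tilde C\xi+\psi)\mathrm dW$ with given $\xi(0)\in\mathbb R^n$ has a unique solution in $\mathcal I$. It satisfies $\sup_t\mathbb E|\xi(t)|^2\le c(|\xi(0)|^2+\|\varphi\|^2+\|\psi\|^2)$, where $c$ depends only on $T$ and the bounds of $\tilde A,\tilde C$.

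**(F2) Product rule.** For $\xi,\xi'\in\mathcal I$,

$$\mathbb E\langle\xi(T),\xi'(T)\rangle-\langle\xi(0),\xi'(0)\rangle=\langle\!\langle\alpha,\xi'\rangle\!\rangle+\langle\!\langle\xi,\alpha'\rangle\!\rangle+\langle\!\langle\beta,\beta'\rangle\!\rangle .$$

**(F3) Martingale representation.** Every $\zeta\in L^2(\mathcal F_T;\mathbb R^n)$ equals $\mathbb E\zeta+\int_0^TZ\,\mathrm dW$ for some $Z\in L^2_n$.

**Remark 2.1.** As in [17], $W$ is scalar only to lighten notation. For a $d$-dimensional $W$, regard $C,D,\beta,\bar z$, and the processes $b,\Lambda$ below, as $d$-tuples. Every product of two such objects is then summed over the index, and the proofs are otherwise unchanged.

## 3. The LQ problem under a coercivity condition

We begin with the weak form of a backward equation whose drift is a *given* process. This lemma is known (compare [11] and [1], Prop. 3.1), and we include its proof.

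**Lemma 3.1.** *Let $\eta\in L^2(\mathcal F_T;\mathbb R^n)$ and $g\in L^2_n$. For $y,z\in L^2_n$ the following are equivalent:*

(i) *$-\mathrm dy=g\,\mathrm dt-z\,\mathrm dW$ and $y(T)=\eta$;*

(ii) *$\mathbb E\langle\eta,\xi(T)\rangle+\langle\!\langle g,\xi\rangle\!\rangle=\langle\!\langle y,\alpha\rangle\!\rangle+\langle\!\langle z,\beta\rangle\!\rangle$ for all $\xi\in\mathcal I_0$.*

*Proof.* By (F3), write $\eta+\int_0^Tg\,\mathrm dt=Y_0+\int_0^TZ\,\mathrm dW$. Then $Y(t)=Y_0-\int_0^tg\,\mathrm ds+\int_0^tZ\,\mathrm dW$ and $Z$ satisfy (i). By (F2), every solution of (i) satisfies (ii). Since $\alpha$ and $\beta$ are arbitrary, (ii) has at most one solution. Hence $(Y,Z)$ is the only solution of either. □

Now fix a bounded $m\times n$ matrix process $K$. To each $(\xi,u)\in\mathcal I_0\times\mathcal U_{ad}$ we attach the coordinates

$$v=u+K\xi,\qquad a=\alpha-A\xi-Bu,\qquad b=\beta-C\xi-Du. \tag{3.1}$$

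By (F1), each $(v,a,b)\in L^2_m\times L^2_n\times L^2_n$ comes from exactly one pair, denoted $w[v,a,b]$. Indeed, (3.1) says that $u=v-K\xi$ and

$$\mathrm d\xi=\big((A-BK)\xi+Bv+a\big)\mathrm dt+\big((C-DK)\xi+Dv+b\big)\mathrm dW,\qquad \xi(0)=0.$$

The map $w[\cdot]$ is linear, and (F1) gives

$$\|\xi\|^2+\|u\|^2+\mathbb E|\xi(T)|^2\le c\big(\|v\|^2+\|a\|^2+\|b\|^2\big). \tag{3.2}$$

The space $\mathcal V$ consists of the pairs $w[v]:=w[v,0,0]$.

**Lemma 3.2.** *Let $\bar w=(\bar x,\bar u)$ be admissible and let $\bar y,\bar z\in L^2_n$. Then $(\bar x,\bar u,\bar y,\bar z)$ solves (2.2) if and only if*

$$q(\bar w,w[v,a,b])=\langle\!\langle\bar y,a\rangle\!\rangle+\langle\!\langle\bar z,b\rangle\!\rangle\qquad\text{for all }(v,a,b). \tag{3.3}$$

*Proof.* Define two square integrable processes by

$$g=R\bar x+S\bar u+A^\tau\bar y+C^\tau\bar z,\qquad \rho=S^\tau\bar x+N\bar u+B^\tau\bar y+D^\tau\bar z.$$

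After substitution of (3.1), the identity (3.3) becomes

$$\mathbb E\langle Q\bar x(T),\xi(T)\rangle+\langle\!\langle g,\xi\rangle\!\rangle+\langle\!\langle\rho,u\rangle\!\rangle=\langle\!\langle\bar y,\alpha\rangle\!\rangle+\langle\!\langle\bar z,\beta\rangle\!\rangle\qquad\text{for all }\xi\in\mathcal I_0,\ u\in\mathcal U_{ad}.$$

Here $\xi$ and $u$ vary independently. The part in $u$ says that $\rho=0$, which is the algebraic equation of (2.2). By Lemma 3.1, the part in $\xi$ is the backward equation together with its terminal condition. □

No sign condition has been used so far. We now impose one.

**Assumption (C).** *There are a bounded $m\times n$ matrix process $K$ and a constant $\delta>0$ such that $q(w,w)\ge\delta\|u+K\xi\|^2$ for all $w=(\xi,u)\in\mathcal V$.*

**Theorem 3.3.** *Under Assumption (C), the system (2.2) has a unique solution $(\bar x,\bar u,\bar y,\bar z)$, and $(\bar x,\bar u)$ is the unique optimal pair of LQ Problem $(J)$.*

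*Proof.* Use the coordinates (3.1) with the $K$ of Assumption (C), and fix one admissible pair $w^0$. Every admissible pair is $\bar w=w^0+w[\bar v]$ for exactly one $\bar v\in L^2_m$. By Lemma 3.2 and linearity, (2.2) is equivalent to the triangular system

$$q(w[\bar v],w[v])=-q(w^0,w[v])\qquad\text{for all }v, \tag{3.4}$$

$$\langle\!\langle\bar y,a\rangle\!\rangle+\langle\!\langle\bar z,b\rangle\!\rangle=q(\bar w,w[0,a,b])\qquad\text{for all }a,b. \tag{3.5}$$

By (3.2), both right-hand sides are bounded linear functionals. By (3.2) and (C), the left-hand side of (3.4) is an inner product on $L^2_m$ equivalent to the usual one. The Riesz theorem therefore gives a unique $\bar v$ from (3.4), and then a unique $(\bar y,\bar z)$ from (3.5).

Finally, (3.4) says that $q(\bar w,w[v])=0$. Hence every admissible pair $(x,u)=\bar w+w[v]$ satisfies

$$J(u)-J(\bar u)=\tfrac12q(w[v],w[v])\ge\tfrac\delta2\|v\|^2 .$$

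So $\bar w$ is optimal and no other pair is. □

## 4. Equivalent cost functionals

### 4.1. The main theorem

We recall the positivity assumption and the family of costs used in [17].

**Assumption (STN).** *$Q\ge0$, $\begin{pmatrix}R&S\\S^\tau&N\end{pmatrix}\ge0$, and $N$ is positive definite with bounded inverse.*

Let $\Theta$ be the set of bounded $\mathcal S^n$-valued processes

$$P(t)=P(0)+\int_0^t\Gamma\,\mathrm ds+\int_0^t\Lambda\,\mathrm dW$$

with $\Gamma,\Lambda$ bounded and $\mathcal S^n$-valued. For $P\in\Theta$, define the bounded weights

$$\begin{aligned}
R^P&=R+\Gamma+PA+A^\tau P+\Lambda C+C^\tau\Lambda+C^\tau PC, & N^P&=N+D^\tau PD,\\
S^P&=S+PB+\Lambda D+C^\tau PD, & Q^P&=Q-P(T).
\end{aligned}$$

Let $q^P$ and $J^P$ be the form and the cost with these weights.

**Lemma 4.1.** *If $P\in\Theta$ and $w=(\xi,u)$ solves the state equation from any initial state in $\mathbb R^n$, then*

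$$q^P(w,w)=q(w,w)-\langle P(0)\xi(0),\xi(0)\rangle .$$

*Proof.* By Itô's formula, $P\xi\in\mathcal I$, with drift $\Gamma\xi+P\alpha+\Lambda\beta$ and diffusion $\Lambda\xi+P\beta$. Applying (F2) to $P\xi$ and $\xi$ gives

$$\langle\!\langle\Gamma\xi+2P\alpha+2\Lambda\beta,\xi\rangle\!\rangle+\langle\!\langle P\beta,\beta\rangle\!\rangle-\mathbb E\langle P(T)\xi(T),\xi(T)\rangle=-\langle P(0)\xi(0),\xi(0)\rangle .$$

With $\alpha=A\xi+Bu$ and $\beta=C\xi+Du$, the left-hand side is $q^P(w,w)-q(w,w)$. □

**Theorem 4.2** (Yu [17], Thm. 4.8). *In the setting of Section 2, suppose that $(R^{P_0},S^{P_0},N^{P_0},Q^{P_0})$ satisfies Assumption (STN) for some $P_0\in\Theta$. Then for every $P\in\Theta$ and $x_0\in\mathbb R^n$, the Hamiltonian system (2.2) with weights $(R^P,S^P,N^P,Q^P)$ has a unique solution*

$$(\bar x^P,\bar u^P,\bar y^P,\bar z^P)\in L^2_n\times\mathcal U_{ad}\times L^2_n\times L^2_n .$$

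*The pair $(\bar x^P,\bar u^P)$ is the unique optimal pair of LQ Problem $(J^P)$, and it does not depend on $P$.*

*Proof.* Write $R_0,S_0,N_0,Q_0$ for the weights of $P_0$. Choose $\delta>0$ with $N_0\ge\delta I$, and let $K=N_0^{-1}S_0^\tau$, which is bounded. Pointwise,

$$\langle R_0\xi,\xi\rangle+2\langle S_0u,\xi\rangle+\langle N_0u,u\rangle=\langle N_0(u+K\xi),u+K\xi\rangle+\langle(R_0-S_0K)\xi,\xi\rangle .$$

The last term is the value of the left-hand side at $u=-K\xi$, so it is nonnegative. Since also $Q_0\ge0$, Lemma 4.1 gives, for $w=(\xi,u)\in\mathcal V$,

$$q^P(w,w)=q^{P_0}(w,w)\ge\delta\|u+K\xi\|^2 .$$

Thus $q^P$ satisfies (C), and Theorem 3.3 applies to it. By Lemma 4.1 the costs $J^P$ differ from one another by constants, so they have the same minimizer. □

The other two theorems of [17] are special cases. Theorem 3.5 there is the case $P_0=P=0$. Theorem 4.4 there is the case $P_0=f_0I$, $P=fI$ with $f_0,f\in C^1(0,T;\mathbb R)$.

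**Example 4.3.** We revisit [17], Example 4.5, to show how (3.3) produces the adjoint pair. Let $n=m=1$, $A=B=C=S=0$ and $D=R=Q=1$. Let $N$ be any bounded process with $N(t)+1+T-t\ge\delta>0$, so that $N$ may be negative.

The choice $P_0(t)=1+T-t$ gives $R^{P_0}=S^{P_0}=Q^{P_0}=0$ and $N^{P_0}\ge\delta$. Hence Theorem 4.2 applies, with $K=0$. For the admissible pair $\bar w=(x_0,0)$,

$$q(\bar w,w[v,a,b])=x_0\,\mathbb E\Big[\int_0^T\xi\,\mathrm dt+\xi(T)\Big]=\mathbb E\int_0^Tx_0(1+T-t)\,a(t)\,\mathrm dt .$$

This has the form (3.3). So $\bar u=0$ is optimal, and $\bar y(t)=x_0(1+T-t)$, $\bar z=0$.

### 4.2. The relation with earlier proofs

The proof of Theorem 4.2 consists of Section 3 and Section 4.1 up to the example. It shares Lemma 4.1 and the completion of the square with the earlier arguments.

Compared with [17], it dispenses with the maximum principle and with the Peng–Wu theorem, whose proof needs a priori estimates and the method of continuation. It also dispenses with the transformation between Hamiltonian systems, since Theorem 3.3 applies to each $P$ directly.

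By (3.2), Assumption (C) is equivalent to uniform convexity in the control. The *statement* of Theorem 3.3 therefore belongs to the Hilbert space theory of [6, 14, 15]. The proofs differ as follows.

| Task | Hilbert space route | Present proof |
|---|---|---|
| Coercivity | Complete the square, then return to $u$ through $\lVert u+K\xi\rVert\ge\gamma\lVert u\rVert$ ([14], Lem. 2.5) | Complete the square and keep $v$ |
| Optimal control | Represent the cost by operators ([15], Thm. 3.4) and minimize | Riesz theorem, (3.4) |
| Adjoint pair | Well-posedness of BSDEs with driver $A^\tau y+C^\tau z+\varphi$ ([15], Lem. 2.1(ii)) | Riesz theorem, (3.5) |
| Link with the system | Duality between the two equations | Substitution and Lemma 3.1 |

The main saving is in the third row. The usual proof of BSDE well-posedness [12] starts from the explicit equation in Lemma 3.1(i), and continues with energy estimates and a Picard iteration. We need only the explicit equation. Our one estimate is (3.2), which is the ordinary bound for the forward equation.

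**Remark 4.4.** The remaining stochastic inputs are tied to the statement itself. Fact (F1) makes $J$ well defined, and (F2) makes the costs $J^P$ equivalent. Fact (F3) is a consequence of the theorem. To see this, take $n=m=1$, $A=B=C=D=R=S=0$, $N=1$ and $x_0=1$. Solvability of (2.2) then gives $Q=\bar y(0)+\int_0^T\bar z\,\mathrm dW$ for every bounded $Q\ge0$, and (F3) follows by linearity and density.

## 5. Conclusion

We have proved Yu's theorem under its original hypotheses by rewriting the Hamiltonian system as the identity (3.3). An equivalent cost satisfying (STN) serves only to supply a feedback $K$ for which the first block of this identity is coercive. The second block then defines the adjoint pair.

## References

Statement numbers for [1, 14, 15] refer to the arXiv versions.

[1] J. Backhoff and F.J. Silva, Some sensitivity results in stochastic optimal control: a Lagrange multiplier point of view. arXiv:1404.0586.

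[2] A. Bensoussan, Lectures on stochastic control, in *Nonlinear Filtering and Stochastic Control*, Lecture Notes in Math. **972**. Springer-Verlag, Berlin.

[3] J.-M. Bismut, Conjugate convex functions in optimal stochastic control. *J. Math. Anal. Appl.* **44** (1973) 384–404.

[4] J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients. *SIAM J. Control Optim.* **14** (1976) 419–444.

[5] S. Chen, X. Li and X. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs. *SIAM J. Control Optim.* **36** (1998) 1685–1702.

[6] S. Chen and J. Yong, Stochastic linear quadratic optimal control problems. *Appl. Math. Optim.* **43** (2001) 21–45.

[7] K. Du, Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations. arXiv:1402.1483.

[8] J. Huang and Z. Yu, Solvability of indefinite stochastic Riccati equations and linear quadratic optimal control problems. *Syst. Control Lett.* **68** (2014) 68–75.

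[9] N. Li, X. Li and Z. Yu, Indefinite mean-field type linear-quadratic stochastic optimal control problems. arXiv:2003.08090.

[10] N. Li, Y. Wei and H. Zheng, Indefinite stochastic linear-quadratic optimal control problem for a Markov regime-switching model. arXiv:2608.10597.

[11] Q. Lü and X. Zhang, Well-posedness of backward stochastic differential equations with general filtration. arXiv:1010.0026.

[12] E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation. *Syst. Control Lett.* **14** (1990) 55–61.

[13] S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM J. Control Optim.* **37** (1999) 825–843.

[14] J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems. arXiv:1508.02163.

[15] J. Sun, J. Xiong and J. Yong, Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls. *Ann. Appl. Probab.* **31** (2021) 460–499; arXiv:1809.00261.

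[16] J. Yong and X. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer-Verlag, New York (1999).

[17] Z. Yu, Equivalent cost functionals and stochastic linear quadratic optimal control problems. *ESAIM: COCV* **19** (2013) 78–90.
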